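# Worst-case order of convergence of the parallel block Jacobi method with dynamic ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the final phase of the parallel block Jacobi method with dynamic ordering on $p$ processors. We assume exact arithmetic, simple eigenvalues, and transformations that keep the order of the diagonal elements of each pivot submatrix. Near convergence, the off-diagonal norm is reduced quadratically after $4p-4$ steps ($p\ge2$), and for $p\ge3$ this number cannot be lowered. For every large $p$, we then construct a matrix of block size $O(p^3)$ on which the number of correct digits doubles only once every $4p-O(p^{6/7})$ steps, throughout the infinite iteration. Hence the worst-case order per sweep tends to $\sqrt2$ as $p\to\infty$, whereas the round robin ordering has order at least 2 on the same matrices. The results hold for both greedy and exact maximum weight matching.

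**Keywords** symmetric eigenvalue problem, block Jacobi method, dynamic ordering, order of convergence

## 1. Introduction

Consider a real symmetric matrix $A$ of order $n$, partitioned into $2p\times2p$ blocks. The parallel block Jacobi method diagonalizes $A$ by annihilating $p$ symmetric pairs of off-diagonal blocks at each step. Cyclic orderings, such as the round robin [1] and modified modulus [2] orderings, fix these blocks in advance and visit all of them in $2p-1$ or $2p$ steps. We call $2p-1$ steps a *sweep*. The dynamic ordering of Bečka, Okša and Vajteršic [3] instead selects blocks of large norm by solving a matching problem.

Let $\mathrm{off}(A)$ denote the Frobenius norm of the off-diagonal blocks. For greedy matching, Kudo, Yasuda and Yamamoto [4] proved

$$\mathrm{off}(A^{(k+1)})^2\le\Bigl(1-\frac1{4p-3}\Bigr)\mathrm{off}(A^{(k)})^2,\tag{1}$$

and they observed that the dynamic ordering outperforms the two cyclic orderings on ill-conditioned matrices. When the eigenvalues are simple, (1) can eventually be replaced by a quadratic estimate. This was shown by Yamamoto, Lan and Kudo [5], and Okša, Yamamoto and Vajteršic [6] also treated clusters. To our knowledge, the best previous bound on the number of steps needed for one quadratic reduction is $O(p\log p)$. One might expect the true number to be about one sweep, as it is for cyclic orderings.

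We show that it is about two sweeps, in two senses. The exact number of steps needed for one quadratic reduction is $4p-4$ when $p\ge3$. This alone does not determine the order of convergence, because later off-diagonal elements are fill-in produced by the method and cannot be chosen freely. Our main result is that, for large $p$ and suitably large blocks, the fill-in can reproduce almost the whole delay forever. On the resulting matrices, the dynamic ordering needs asymptotically at least $2-o(1)$ times as many steps as either cyclic ordering. Solving the matching problem exactly does not help.

The closest negative results that we know concern other effects. Begović Kovač and Hari [7] gave matrices on which one cycle of a cyclic point method makes arbitrarily little progress. Shao and Nakatsukasa [8] showed that the largest element can be a poor pivot when the goal is eigenvalue accuracy and the spectrum is clustered.

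Section 2 describes the method. Section 3 treats one quadratic reduction, and Section 4 contains the main construction. Section 5 concludes the paper.

## 2. The parallel block Jacobi method and its order of convergence

We regard the block indices as the vertices of the complete graph $K_{2p}$. At step $k$, the edge $\{X,Y\}$ has weight $\|A^{(k)}_{X,Y}\|_F^2$, where $A^{(0)}=A$. A perfect matching $M_k$ is selected by one of two rules. The *greedy rule* repeatedly takes a heaviest edge disjoint from those already taken. The *exact rule* maximizes the total weight. By *dynamic ordering* we mean either rule, with arbitrary tie-breaking.

For each $\{X,Y\}\in M_k$, the pivot submatrix formed by block rows and columns $X$ and $Y$ is diagonalized. The eigenvector matrices make up an orthogonal matrix $P^{(k)}$, and $A^{(k+1)}=(P^{(k)})^\top A^{(k)}P^{(k)}$. This lowers $\mathrm{off}(A^{(k)})^2$ by twice the weight of $M_k$ [4], so (1) holds for both rules. After the first step, all diagonal blocks are diagonal.

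Throughout the paper, the eigenvalues of each pivot submatrix are arranged in the same order as its diagonal elements. All our examples have increasing diagonals, so for them this is the ascending order returned by the LAPACK routine used in [4]. The signs of the eigenvectors do not affect the moduli of the elements, and we take the diagonal of $P^{(k)}$ nonnegative.

The *order of convergence per step* is

$$\rho=\liminf_{k\to\infty}\bigl(-\log \mathrm{off}(A^{(k)})\bigr)^{1/k},$$

with $\rho=\infty$ in the case of finite termination. The order per sweep is $\rho^{2p-1}$.

We need two properties of the matching rules.

**Lemma 1**

(a) *If an edge of weight $w$ is not selected, then some adjacent edge of weight at least $w/2$ is selected.*

(b) *Let $C$ be a matching with positive weights. Suppose that every edge of positive weight outside $C$ is adjacent to an edge of $C$ that is more than twice as heavy. Then the selected matching contains $C$. This remains true after a sufficiently small change of the weights.*

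**Proof** Part (a) is clear for the greedy rule. If the exact rule selects $\{X,X'\}$ and $\{Y,Y'\}$, exchanging them for $\{X,Y\}$ and $\{X',Y'\}$ cannot increase the weight. This gives (a).

For (b), suppose that the greedy rule has so far taken only edges of $C$, but not all of them. An available edge of positive weight outside $C$ has a heavier available neighbor in $C$. Hence the next edge taken also lies in $C$.

Now let $M$ be a perfect matching that does not contain $C$. Assign each edge of positive weight in $M\setminus C$ to an adjacent edge of $C$ that is more than twice as heavy. This edge lies in $C\setminus M$ and receives at most two edges. So $M$ is strictly lighter than $C$, and the exact rule does not select it. Both arguments rest on finitely many strict inequalities, which survive a small perturbation. (QED)

## 3. The number of steps for one quadratic reduction

The first lemma is a block version of a classical argument for cyclic methods; see Wilkinson [9]. Let $E^{(k)}$ be the off-diagonal part of $A^{(k)}$. Let $G^{(k)}$ be obtained from $E^{(0)}$ by replacing all blocks selected at steps $0,\dots,k-1$ by zero.

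**Lemma 2** *Suppose that the eigenvalues of $A$ are at least $\delta>0$ apart, that its diagonal blocks are diagonal, and that $\omega=\mathrm{off}(A)\le\delta/4$. Then, for any sequence of perfect matchings,*

$$\|E^{(k)}-G^{(k)}\|_F\le\xi:=23\sqrt p\,\omega^2/\delta\qquad(0\le k\le4p).$$

**Proof** Let $F_k$ be the part of $E^{(k)}$ in the selected blocks. Then $\sum_k\|F_k\|_F^2\le\omega^2$. Write $P=P^{(k)}$. Weyl's inequality gives $|a^{(k)}_{ii}-a^{(k)}_{jj}|\ge\delta/2$ for $i\ne j$, and $|a^{(k+1)}_{jj}-a^{(k)}_{jj}|\le\delta/4$. Since

$$(a^{(k)}_{ii}-a^{(k+1)}_{jj})P_{ij}=-(F_kP)_{ij},$$

the off-diagonal elements of $P$ have Frobenius norm at most $4\|F_k\|_F/\delta$. The $j$th column of $P-I$ has squared norm $2(1-P_{jj})\le2(1-P_{jj}^2)$. Therefore $\|P-I\|_F\le4\sqrt2\|F_k\|_F/\delta$.

From $E^{(k+1)}=P^\top(E^{(k)}-F_k)P$ we obtain

$$\|E^{(k+1)}-(E^{(k)}-F_k)\|_F\le8\sqrt2\,\|F_k\|_F\,\omega/\delta.$$

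Replacing blocks by zero does not increase the Frobenius norm, so these errors at most add up. By the Cauchy–Schwarz inequality, their sum over $k$ steps is at most $8\sqrt{2k}\,\omega^2/\delta\le\xi$. (QED)

To first order, the dynamic ordering thus colors the edges of $K_{2p}$ greedily, with one color per step. The counting below is of the kind used for edge Grundy numbers (see [10]), and we do not claim it as a new fact about colorings.

**Theorem 3** *Let $p\ge2$. Under the assumptions of Lemma 2, the dynamic ordering satisfies*

$$\mathrm{off}(A^{(4p-4)})\le92\,p^{3/2}\,\mathrm{off}(A)^2/\delta.$$

*For $p\ge3$, no such inequality holds with $4p-5$ steps, whatever the constant.*

**Proof** Suppose that an edge $e$ is not selected at steps $0,\dots,4p-5$. At each of these steps, Lemma 1(a) provides a selected edge $f_k$ adjacent to $e$ with at least half its weight. There are $4p-4$ edges adjacent to $e$, and step 0 uses two of them. Hence one of $f_1,\dots,f_{4p-5}$, say $f_k$, was also selected before step $k$.

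By Lemma 2, the block $f_k$ of $E^{(k)}$ has norm at most $\xi/\sqrt2$. The block $e$ of $E^{(k)}$ then has norm at most $\xi$, and that of $E^{(0)}$ has norm at most $2\xi$. Thus every block of $G^{(4p-4)}$ has norm at most $2\xi$, and

$$\mathrm{off}(A^{(4p-4)})\le\bigl(2\sqrt{2p(2p-1)}+1\bigr)\xi\le4p\,\xi.$$

For the second claim, put $m=2p-3$ and name the vertices $U,V,Z$ and $X_j$ $(j\in\mathbb Z_m)$. Split the complete graph on $V$ and the $X_j$ into perfect matchings $C_0,\dots,C_{m-1}$, and add $\{U,Z\}$ to $C_0$. Then put

$$C_{m+j}=\{\{U,X_j\},\{Z,X_{j+1}\}\}\quad(0\le j<m),$$

$$C_{2m}=\{\{V,Z\}\},\qquad C_{2m+1}=\{\{U,V\}\}.$$

These matchings partition the edges. Each is maximal among the edges that do not belong to earlier ones.

Take block size 1 and $A=\mathrm{diag}(1,\dots,2p)+\varepsilon G$, where $G$ has zero diagonal and the value $2^{-k}$ on $C_k$. For small $\varepsilon$, Lemmas 1(b) and 2 show by induction that $M_k$ contains $C_k$. By maximality, its other edges belong to earlier matchings. So $\{U,V\}$ is not selected during the first $4p-5$ steps, after which its element is still $2^{-(4p-5)}\varepsilon+O(\varepsilon^2)$. (QED)

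By (1) and Theorem 3, the dynamic ordering has $\rho\ge2^{1/(4p-4)}$ whenever the eigenvalues are simple. For a cyclic ordering, $G^{(k)}$ vanishes after one cycle. If $\mathrm{off}(A)/\delta$ is small enough, Lemma 2 therefore gives $\rho\ge2^{1/(2p-1)}$ for round robin and $\rho\ge2^{1/(2p)}$ for modified modulus.

## 4. A matrix on which the delay persists

We first describe the idea informally. Most block indices, called the *bulk*, follow a round robin pattern. A few others, called *hubs*, are coupled to most of the bulk by elements with nearly equal exponents. A hub is ignored until the bulk pivots have become as small as these elements, and it then needs one sweep to clear its row. Its last rotations put second-order fill-in into the bulk, where it waits for another sweep. Thus the exponents double only once in two sweeps.

We shall prescribe a periodic schedule of this kind and build a matrix on which the dynamic ordering follows it.

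### 4.1 Levels of matrix elements

Counting the exponents of small elements is a familiar way to analyze Jacobi orderings; see Mascarenhas [11]. For a lower bound, we must also exclude cancellation over infinitely many steps.

Assign a *level* $\ell_{ij}=\ell_{ji}\in(0,\infty]$ to each off-diagonal position. A plane pivot $(i,j)$ sets $\ell_{ij}$ to $\infty$ and, using the old values, performs

$$\ell_{ih}\leftarrow\min(\ell_{ih},\ \ell_{ij}+\ell_{jh}),\qquad \ell_{jh}\leftarrow\min(\ell_{jh},\ \ell_{ij}+\ell_{ih})\qquad(h\ne i,j).\tag{2}$$

Fix $\gamma>0$. The finite initial levels are called *clean*. A level computed in (2) is clean if one of the two candidates is made of clean levels only and the other is at least $1+\gamma$ times as large. Untouched levels keep their status.

**Lemma 4** *Fix initial levels and a sequence of plane pivots on a subset of $\{1,\dots,n\}$. Let $m_t$ be the least level before the $t$th pivot, and assume $\sum_t1/m_t<\infty$. Start from $a_{ii}=i$ and $a_{ij}=e^{-K\ell_{ij}}$, and apply the corresponding Jacobi rotations with angles $|\phi|\le\pi/4$. For any $\eta\in(0,1)$ and all sufficiently large $K$, the following hold at all times:*

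$$a_{ii}=i+O(1/K),\qquad|a_{ij}|\le e^{-(1-\eta)K\ell_{ij}},$$

$$|a_{ij}|\ge e^{-(1+\eta)K\ell_{ij}}\quad\text{if }\ell_{ij}\text{ is clean}.$$

**Proof** We may decrease $\eta$ so that $(1+\gamma)(1-\eta)\ge1+2\eta$. Put $\eta_t=\sum_{t'<t}\log(4n)/(Km_{t'})$, which is at most $\eta$ for large $K$. We prove the bounds by induction, with $\eta_t$ in place of $\eta$. Note that $m_t$ is nondecreasing.

The $t$th rotation moves a diagonal element by at most $|a_{ij}|\le1/((1-\eta)Km_t)$. The total movement is $O(1/K)$, so the diagonal gaps stay in $[1/2,n]$. It follows that

$$\cos\phi\ge1/\sqrt2,\qquad|a_{ij}|/(2n)\le|\sin\phi|\le2|a_{ij}|.$$

Consider a new element $a_{ih}\cos\phi\pm a_{jh}\sin\phi$ with level $\ell\ge m_t$. Its modulus is at most $3e^{-(1-\eta_t)K\ell}$. If $\ell$ is clean, one term has modulus at least $e^{-(1+\eta_t)K\ell}/(2n)$, and the other has modulus at most $2e^{-(1+2\eta)K\ell}$. Once $e^{\eta Km_0}\ge8n$, the new element therefore has modulus at least $e^{-(1+\eta_t)K\ell}/(4n)$. The factors 3 and $4n$ are absorbed because $e^{(\eta_{t+1}-\eta_t)K\ell}\ge4n$. (QED)

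### 4.2 The schedule

From now on, $p$ is sufficiently large. Put $r=\lfloor p^{1/7}\rfloor$, and define $\mu>1$ and $\lambda$ by

$$\lambda=\mu^r=1+2\mu.$$

Set

$$c=3r,\quad\nu=\mu^{1/c},\quad R=rc,\quad H=\lfloor\log_\nu(1+\mu)\rfloor,\quad J=\lfloor H/c\rfloor.$$

Let $L$ be the least odd multiple of 3 with $2L>H+19r$, and put $D=H+1-L$ and $\tau=\nu^{-L}$. As $p\to\infty$,

$$\mu,\nu\to1,\quad\lambda\to3,\quad\tau\to1/\sqrt2,\quad H\sim R\log_32,\quad L\sim D\sim H/2.\tag{3}$$

Moreover, $D<L$, $H<R$ and $3L<R$.

Let $s$ be the largest odd integer with $(L+1)s+2L^2R\le2p$, and put $N=(L+1)s$. Then $s=\Theta(r^5)>2L^2$, $Ls=2p-O(r^6)$ and $\log_\nu2=2L-O(r)$. Hence

$$W:=s\log_\nu2=4p-O(p^{6/7}).\tag{4}$$

We write a step number as $k=Ts+i$ with $T\in\mathbb Z$ and $0\le i<s$, and call $T$ its *round*.

**Vertices.** The bulk consists of $N$ vertices $(g,x)$, with *segment* $g\in\mathbb Z_L\cup\{\infty\}$ and *column* $x\in\mathbb Z_s$. Put $\Lambda=\{\pm1,\dots,\pm L^2\}\subset\mathbb Z_s$. There is one hub $(f,\sigma)$ for each $f\in\Lambda$ and each integer $\sigma\in[-2R,-R)$. Any further vertices are unused.

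**Itineraries.** To each $f\in\Lambda$, assign an ordered pair $(g_f,g_f')$ of distinct segments with $g'_f\ne\infty$, so that all $L^2$ such pairs occur. For each $f$, divide the segments into ordered *classes* $0,\dots,r-1$:

- Class 0 has $D+1$ segments, the last of which is $g_f$.
- Class 1 has three segments from $\mathbb Z_L$ with different residues modulo 3, one of which is $g'_f$.
- Class $J-2$ has $L-D-r$ segments. This number lies between $6c$ and $6c+12$.
- Every other class has one segment.

The itinerary of $f$ spends one round on each segment, in this order. Class 0 starts in round 0. Class $j\ge1$ starts in round $jc$ or immediately after class $j-1$, whichever is later. If a segment of class $j$ is served in round $jc+d$, we call $d$ its *delay*.

The delays in class 0 are $0,\dots,D$, and those in class 1 are at most $D+3-c$. They then fall by $c-1$ per class and reach zero before class $J-2$. That class raises them to at most $6c+12$, and they return to zero within a bounded number of further classes. So the itinerary ends before round $R$, and

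$$\begin{aligned}&0\le d\le D&&\text{in all classes},\\&d\le D-2&&\text{outside class }0,\\&d\le D-c-2&&\text{outside classes }0,1,\\&d\ge2c&&\text{in classes }J-1,\dots,J+2.\end{aligned}\tag{5}$$

**Matchings.** For distinct $g,g'\in\mathbb Z_L$, put $t(g,g')=g+g'$, and put $t(\infty,g')=t(g',\infty)=2g'$. The condition $t(g,g')\equiv T\pmod L$ pairs up all segments. The schedule at step $Ts+i$ is as follows.

1. If the itinerary of $f$ serves segment $g$ in round $(T-\sigma)\bmod R$, the hub $(f,\sigma)$ is matched with $(g,i+f)$. If it serves no segment, the hub is *idle*.
2. If $t(g,g')\equiv T\pmod L$ and $x-i\notin\Lambda$, then $(g,x)$ is matched with $(g',2i-x)$.
3. Idle hubs and unused vertices are paired arbitrarily.

For given $f$, $g$ and $T$, exactly one hub $(f,\sigma)$ is at segment $g$. Since $\Lambda=-\Lambda$, the rules define a perfect matching.

Call a bulk pair $\{(g,x),(g',y)\}$ *regular* if $g\ne g'$ and $(x-y)/2\notin\Lambda$, where division is in $\mathbb Z_s$. Such a pair is scheduled once every $L$ rounds, always with $i\equiv(x+y)/2$. Two distinct vertices in the same column form a regular pair.

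### 4.3 A self-reproducing submatrix

A *star* consists of a hub $(f,\sigma)$ and $r$ bulk vertices, called its *leaves*. There is one leaf in each class of the itinerary of $f$, and all pairs of leaves must be regular. We attach one matrix index to each of these $r+1$ vertices. Hub–leaf positions are called *spokes*, and leaf–leaf positions form the *rim*.

The schedule induces plane pivots on the star. Pivots of the same step are disjoint and commute, so we perform them one after another.

In this subsection, rounds are counted from $\sigma$. The spoke pivots are called *visits* and are numbered $j=0,1,\dots$. Visit $j$ concerns leaf $j$, where leaves are numbered by their classes modulo $r$. It takes place in round $T_j=jc+d_j$, where $d_j$ is the delay of that leaf. In particular, $T_{j+r}=T_j+R$.

Choose $u_0>0$ and put $u_j=u_0\mu^j$. At the beginning of round 0, give the spokes the levels $u_0,\dots,u_{r-1}$ and the rim the level $\infty$. The equation for $\mu$ says that

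$$u_{j+r}=u_j+2u_{j+1}.$$

We shall see that the fill-in follows this recurrence.

The large class $J-2$ was inserted to ensure the following property:

$$m<j,\quad T_j\le T_m+L\quad\Longrightarrow\quad j-m<r-1\ \text{ and }\ u_m\ge\frac{\mu\nu}{1+\mu}\,u_j.\tag{6}$$

Both conclusions follow once we show $(j-m+1)c\le H-1$. The hypothesis gives

$$(j-m+1)c\le L+c+d_m-d_j.$$

If $m\not\equiv0,1\pmod r$, the claim follows from (5). Otherwise, suppose that $(j-m+1)c\ge H$. Since $(j-m)c\le L+D=H+1$, we have $J-1\le j-m\le J+1$. Then $d_j\ge2c$ by (5), so $(j-m+1)c\le H+1-c$, a contradiction.

Every finite rim level is a sum formed in (2). It is of the *first kind* if it was formed from two spokes at a visit, and of the *second kind* if it was formed from two rim levels. Since all rim positions are regular, a level present in round $T$ was formed in round $T-L$ or later.

**Lemma 5** *Define cleanness by $1+\gamma=(1+2\mu\nu)/\lambda$. Every star has the following properties.*

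(a) *A spoke whose next visit has number $j$ has level at least $u_j$. When that visit begins, its level is clean and equals $u_j$.*

(b) *Visit $j$ gives the rim position $(j,j+1)$ the clean level $(1+\mu)u_j$. The position keeps this clean level until it is next a pivot.*

(c) *All rim levels in round $T$ are at least $u_0\nu^{T-1}$. Those of the second kind are at least $1.4u_0\nu^T$.*

**Proof** We use induction over the plane pivots. Steps 1 and 2 bound the rim levels, and the sums competing for rim positions, assuming that (a) has held so far. Step 3 extends (a) and (b).

*Step 1: the whole rim.* By (a) and (5), all spokes in round $T$ have level at least $u_0\nu^{T-D}$. A sum formed at visit $m$ belongs to a position $(m,m')$ with $m<m'<m+r$, and it is at least

$$u_m+u_{m'}.\tag{7}$$

If it is present in round $T$, then $T\le mc+H+1$. It is therefore at least $\nu^Hu_m\ge u_0\nu^{T-1}$. By induction, a level of the second kind present in round $T$ is at least $2u_0\nu^{T-L-1}\ge1.4u_0\nu^T$. This proves (c).

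*Step 2: one row of the rim.* Put $u=u_j$. We claim that, from round $T_j$ on, the rim levels in the row of leaf $j$ satisfy

$$\text{first kind}\ \ge1.5u,\qquad\text{second kind}\ \ge2.05u.\tag{8}$$

The first bound follows from (6) and (7).

For the second, let $y_h$ be the least rim level in this row from round $T_j-hL$ up to the present, for $h=1,2,3$. If $j\ge r$, then $T_j-3L>T_{j-r}$, and (8) for $j-r$ gives $y_3\ge1.5u/\lambda$. If $j<r$, every sum formed in this row contains the spoke of leaf $j$ or an earlier rim level of the row, so $y_3\ge u$.

Let $h\in\{1,2\}$. A level counted in $y_h$ was formed in round $T_j-(h+1)L$ or later. At that time, the spoke of leaf $j$ had level at least $u$. Since $u_0\nu^{T_j}\ge u$, Step 1 shows that every other spoke then had level at least $\tau^{h+2}u$, and every rim level was at least $\tau^{h+1}u/\nu$. Hence

$$y_h\ge\min\bigl\{(1+\tau^{h+2})u,\ y_{h+1}+\tau^{h+1}u/\nu\bigr\}.$$

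In the same way, a sum of the second kind that is present or formed from round $T_j$ on is at least $y_1+\tau u/\nu$. By (3), the resulting lower bound, divided by $u$, tends to

$$\tfrac12+2^{-3/2}+\tfrac12+2^{-1/2}>2.06.$$

This proves (8).

*Step 3: reproduction of the spokes.* Before the first visit to a leaf $j<r$, any sum competing for its spoke is at least $u_j+u_0\ge(1+\gamma)u_j$. So the initial spokes stay clean until they are visited.

At visit $j$, spokes $j$ and $j+1$ have the clean levels $u$ and $\mu u$. They offer $(1+\mu)u$ to the position $(j,j+1)$. By (6), no level of the first kind from an earlier visit remains there. Competitors of the second kind are at least $2.05u$, and those from later visits are at least $\lambda u$. Both bounds exceed $(1+\gamma)(1+\mu)u$, which proves (b).

Between visits $j$ and $j+r$, each sum offered to spoke $j$ consists of a rim level in row $j$ and the spoke of the other leaf involved. Consider the earlier of two events: the next pivot at $(j,j+1)$, and visit $j+1$. It offers the sum of clean levels

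$$(1+\mu)u+\mu u=\lambda u=u_{j+r}.$$

It also annihilates one of the two summands, so this sum is offered exactly once. By (a) and (6)–(8), all other sums obey the following bounds.

| Origin of the rim level | Lower bound on the sum |
|---|---|
| second kind | $(2.05+\mu)u$ |
| visit $m<j$ | $u+(1+\lambda)u_m\ge(1+2\mu\nu)u$ |
| visit $j$, position other than $(j,j+1)$ | $(1+2\mu^2)u$ |
| visit $j$, position $(j,j+1)$, used after visit $j+1$ | $(1+\mu+\lambda\mu)u$ |
| visit $m$ with $j<m<j+r$ | $(\lambda+2\mu)u$ |

Each bound is at least $(1+2\mu\nu)u=(1+\gamma)u_{j+r}$. Hence the spoke never falls below $u_{j+r}$, and it has this clean level from the end of visit $j+1$ until visit $j+r$. In particular, it is ready for its use at visit $j+r-1$. This completes the induction. (QED)

### 4.4 Forcing the schedule

We return to absolute round numbers. Put $\kappa=(1+\mu)\nu^{-H}\in[1,\nu)$, and choose $\zeta>1$ with $\kappa\zeta^{2N}<\nu$. For $k=Ts+i$, define

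$$\theta_k=\kappa\nu^T\zeta^{N+i}.$$

Then

$$\theta_{k+1}\ge\zeta\theta_k,\qquad\nu^T\zeta^N\le\theta_k,\qquad\zeta\theta_k\le\nu^{T+1}.\tag{9}$$

Fix a hub $(f,\sigma)$. For a bulk vertex $X$, let $\pi(X)\in[0,N)$ be the number of vertices of the same class that precede $X$ in the hub's visiting order. We give the hub two families of stars. Each star starts in round $\sigma$ with $u_0=\nu^\sigma\zeta^z$, where $z$ is specified below.

**Timing stars.** For each bulk vertex $X=(g,x)$, take a star with $z=\pi(X)$. Its leaves are $X$ and, from every other class, the vertex in column $x$ of the first segment. There is one exception. If $g$ is one of the last two segments of class 0, leaf 1 is $(g',x)$, where $g'$ is the segment of class 1 with

$$t(g,g')-\sigma\equiv H-1\pmod3.\tag{10}$$

This segment exists because class 1 contains all residues modulo 3. In all cases, every leaf $Y$ satisfies $\pi(Y)\le z$.

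**Filling stars.** These are included only if

$$t(g_f,g'_f)-\sigma\equiv H\pmod3.\tag{11}$$

For each regular pair $X=(g_f,x)$, $Y=(g_f',y)$, take a star whose leaves 0 and 1 are $X$ and $Y$. Its other leaves lie in column $x$ of the first segments of their classes. Put $z=N+i$, where $0\le i<s$ and $i\equiv(x+y)/2$.

Different stars receive disjoint matrix indices, and each index is placed in the block of its vertex. There are at most $8p^3$ stars, and each uses at most one index per block. We pad the blocks with isolated indices to a common size of at most $8p^3$, and number all indices $1,\dots,n$ block by block. Positions outside the stars have level $\infty$.

Let $C_k$ be the set of pairs scheduled at step $k$ that contain a bulk vertex.

**Lemma 6** *At the beginning of each step $k\ge0$ of the schedule, there are numbers $v(e)\le\theta_k$ $(e\in C_k)$ with the following properties.*

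(a) *Block $e$ contains the clean level $v(e)$. If $e$ joins two bulk vertices, then $v(e)=\theta_k$.*

(b) *If a block outside $C_k$ contains a finite level, then it is adjacent to some $e\in C_k$ such that all its levels are at least $\zeta v(e)$.*

**Proof** *Hub blocks.* Consider the block joining a hub $(f,\sigma)$ and a bulk vertex $X$, and let $j$ be the number of its next visit. Every star that uses this block has $z\ge\pi(X)$, with equality for the timing star of $X$. By Lemma 5(a), all levels in the block are at least

$$\nu^{\sigma+jc}\zeta^{\pi(X)},\tag{12}$$

and a clean level attains (12) when the block is scheduled. We take this as its value $v$.

If the visit occurs in the current round $T$, then $\sigma+jc\le T$, so $v\le\theta_k$ by (9). Along the hub's visiting order, (12) grows by a factor of at least $\zeta$ from each vertex to the next. This proves (b) for the blocks of a hub that is not idle. If the hub is idle, its next class starts in round $\sigma+jc\ge T+1$. All its levels are then at least $\nu^{T+1}\ge\zeta\theta_k$.

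*Bulk blocks: lower bound.* We show that every level in a bulk block scheduled at step $k=Ts+i$ is at least $\theta_k$. For levels of the second kind, this follows from Lemma 5(c).

Consider a level formed at visit $m$ in position $(m,m')$, and put $\Delta=T-\sigma-mc$. Then $\Delta\le d_m+L\le H+1$. By (7), the level is at least

$$(1+\mu^{m'-m})\,\nu^{T-\Delta}\zeta^z.\tag{13}$$

If $\Delta\le H-1$, this is at least $\nu^{T+1}>\theta_k$. The same holds if $m'\ge m+2$, because $1+\mu^2\ge(1+\mu)\sqrt\mu\ge\nu^{H+2}$.

It remains to consider $m'=m+1$ and $\Delta\in\{H,H+1\}$. Here $d_m\ge D-1$, so $r$ divides $m$ and leaf 0 lies in one of the last two segments of class 0. Let $g$ and $g'$ be the segments of leaves 0 and 1. Since 3 divides $L$ and $c$, we have $\Delta\equiv t(g,g')-\sigma\pmod3$. For a timing star, this contradicts (10). For a filling star, (11) forces $\Delta=H$, and then (13) equals $\theta_k$.

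*Bulk blocks: attainment.* Write the scheduled pair as $X=(g_f,x)$, $Y=(g'_f,y)$ for a suitable $f$. Choose the hub $(f,\sigma)$ with $\sigma\equiv T-H\pmod R$. It satisfies (11), so it has a filling star for $X,Y$. Since $T\ge0$ and $H<R$, we have $T-H=\sigma+mc$ for a nonnegative multiple $m$ of $r$.

Visit $m$ of this star occurs in round $T-H+D=T-L+1$. This is after the previous pivot at $\{X,Y\}$ and before the present one. By Lemma 5(b), the block contains the clean level $(1+\mu)\nu^{T-H}\zeta^{N+i}=\theta_k$. This proves (a).

*Remaining cases of (b).* A level cannot increase until its position is a pivot. So a regular bulk block that is not scheduled at step $k$ has all levels at least $\theta_{k+1}\ge\zeta\theta_k$. Such a block contains a bulk vertex, as does any block with a finite level at an idle hub. That vertex belongs to some $e\in C_k$, and $v(e)\le\theta_k$. All other blocks contain only the level $\infty$. (QED)

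We can now state the main result.

**Theorem 7** *For every sufficiently large $p$, there are a number $W=4p-O(p^{6/7})$ and a block size of at most $8p^3$ with the following property. For every sufficiently large $K$, there is a real symmetric matrix $A$ on which the dynamic ordering, greedy or exact, satisfies*

$$\exp\bigl(-2K\,2^{k/W}\bigr)\le\mathrm{off}(A^{(k)})\le\exp\bigl(-\tfrac12K\,2^{k/W}\bigr)\qquad\text{for all }k\ge0.$$

*The diagonal blocks of $A$ are diagonal, its eigenvalues are at least $1/2$ apart, and $A\to\mathrm{diag}(1,\dots,n)$ as $K\to\infty$.*

**Proof** By Lemma 5, all levels of a star in round $T$ are at least $\nu^{T-D}$. A round contains a bounded number of plane pivots, so Lemma 4 applies to every star. Choose $\eta\le0.1$ with $\zeta(1-\eta)>1+\eta$, and take $K$ large enough for all the finitely many stars.

Initialize each star as in Lemma 4 at its round $\sigma$, and follow the schedule up to the beginning of step 0. Let $A$ be the direct sum of the resulting matrices, with $a_{ii}=i$ at the isolated indices. The last sentence of the theorem follows from the construction, Lemma 4 and Weyl's inequality.

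Suppose that the method has followed the schedule before step $k$. By Lemmas 4 and 6, an edge $e\in C_k$ has weight at least $\exp(-2(1+\eta)Kv(e))$. Every other edge of positive weight is adjacent to some $e\in C_k$ for which its own weight is at most $n^2\exp(-2\zeta(1-\eta)Kv(e))$. Since $v(e)\ge\nu^{-D}$, the first bound exceeds twice the second for large $K$, uniformly in $k$. By Lemma 1(b), the selected matching contains $C_k$.

The other selected pairs have diagonal pivot submatrices and change nothing. Each pivot submatrix for $C_k$ is a direct sum of matrices of order 1 and 2. Its diagonal is increasing and its eigenvalues are distinct. Diagonalizing it therefore performs exactly the prescribed plane rotations. By induction, the method follows the schedule forever.

Finally, $\nu^{k/s}=2^{k/W}$ by (4). At step $k$, there is a clean level $\theta_k\le\nu\,2^{k/W}$, and all levels are at least $\nu^{T-D}\ge0.7\cdot2^{k/W}$. For large $K$, Lemma 4 gives both inequalities. (QED)

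On these matrices, $\rho=2^{1/W}$. Together with Theorem 3, this determines the worst case.

**Corollary 8** *For either matching rule, let $\rho_p$ be the infimum of the order per step over all block sizes, all real symmetric matrices with simple eigenvalues and all tie-breaking choices. Then, for large $p$,*

$$2^{1/(4p-4)}\le\rho_p\le2^{1/(4p-O(p^{6/7}))}.$$

*In particular, the worst-case order per sweep, $\rho_p^{2p-1}$, tends to $\sqrt2$.*

Fix a matrix from Theorem 7 with $K$ large. To reach $\mathrm{off}(A^{(k)})\le\varepsilon$, the dynamic ordering needs $W\log_2\log(1/\varepsilon)+O(1)$ steps as $\varepsilon\to0$. By Lemma 2, the round robin and modified modulus orderings need at most $2p\log_2\log(1/\varepsilon)+O(1)$ steps on the same matrix.

The loss can be avoided by restricting the choice of matchings. Suppose that each step selects the heaviest of the $2p-1$ round robin matchings. The usual averaging argument gives (1) with $2p-1$ in place of $4p-3$. Under the assumptions of Lemma 2, either all these matchings are used in the first $2p-1$ steps, or one is repeated. At a repetition, the heaviest matching has weight at most $\xi^2/2$. In both cases, $\mathrm{off}(A^{(2p-1)})\le\sqrt{2p-1}\,\xi$, so this rule has order at least 2 per sweep for simple eigenvalues.

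## 5. Conclusion

For simple eigenvalues and order-preserving transformations, the dynamic ordering reduces a small off-diagonal norm quadratically in $4p-4$ steps, and this number is optimal for $p\ge3$. For large $p$, almost the whole delay can persist on a single matrix. The worst-case order per sweep therefore tends to $\sqrt2$, for both greedy and exact matching.

These are statements about exact arithmetic, and our matrices are highly structured. They do not conflict with the favorable experiments in [4], but they show that the advantage observed there cannot hold for all matrices. The worst-case order for small $p$, or for block size 1, is not determined here.
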